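\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Throughput of Selective-Repeat ARQ\\ with Rate-Limited Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analyses of selective-repeat ARQ with unreliable feedback often let every acknowledgment report on all earlier packets. We ask what throughput is possible when the reverse link has a capacity of only $C$ bits per slot. We allow any retransmission schedule and any coding of the feedback, for long transfers with no delay constraint. For a memoryless forward channel we determine the maximum throughput for every $C$, with a strong converse and an explicit curve, for (i) uncoded ARQ, (ii) hybrid ARQ with soft combining, and (iii) MDS-coded ARQ. We then treat two-state Markov erasures with rate $\epsilon$ and correlation $\rho\ge0$. Here uncoded ARQ reaches capacity if and only if $C$ is at least the entropy rate of the erasures. A small shortfall $\gamma$ costs $((1-\epsilon)(1-\rho^k)+o(1))\gamma/\log(1/\gamma)$ in throughput, where $k$ is the round-trip time, provided feedback packets have more than $\log(1/\epsilon)$ bits. Coding over $N$ packets moves the threshold to $(1-\epsilon)(\log N+O(1))/(2N)$.
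\end{abstract}

\section{Introduction}
\label{intro}

Selective-repeat (SR) ARQ spends feedback in order to avoid long codes. It resends only what was lost, so the transmitter has to learn what was lost, over a reverse link that may be slow and unreliable.

Ausavapattanakun and Nosratinia \cite{AN} analyzed SR ARQ with erased feedback by means of matrix signal-flow graphs. Malak, M\'edard and Yeh \cite{MMY} extended the analysis to hybrid ARQ (HARQ) with soft combining and to maximum distance separable (MDS) coding, and continued it in \cite{Tiny,CF}. In \cite{MMY}, every feedback packet is cumulative and reports on all earlier receptions. A footnote there observes that practical acknowledgments (ACKs) do not do this. The number of bits that a cumulative report takes does not enter the analysis. This raises our question: \emph{how much feedback do these three schemes need, and what is the best that they can do with less?}

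Particular feedback formats have been studied before. With forward and reverse erasure rates $\epsilon$ and $\epsilon_r$, one ACK per received packet gives throughput $(1-\epsilon)(1-\epsilon_r)$. Repeating each ACK a number of times logarithmic in the window size restores $1-\epsilon$ \cite{GT}. Composite ACKs are proposed in \cite{KV}, and HARQ with constrained feedback is designed through controlled Markov chains in \cite{Chande}. Error exponents with erased feedback and unrestricted forward coding appear in \cite{Sahai}. Bounds for a single message with noisy stop feedback appear in \cite{Ostman}.

The closest work in spirit is Puducheri's dissertation \cite{Pud}, which trades coding complexity against the amount of feedback on an erasure channel. As we recall it (we could not consult the full text), it already takes a rate-distortion view and shortens the feedback by reporting some received packets as erased. We do not claim that device. We know of no earlier determination of the optimal throughput over all schedules and feedback codes for any of the three schemes.

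Our problem leads to a rate-distortion function in which the reproduction may not be smaller than the source. This constraint goes back to Gallager's work on protocol information \cite{Gallager}. Closed forms under the opposite constraint are known for exponential sources \cite{Verdu} and, on an interval, for negative binomial sources \cite{XHY}. We use the standard dual test functions \cite{Berger}, a tail-bound converse in the style of \cite{KostinaVerdu}, and the convex minorant familiar from isotonic regression \cite{BBBB}.

In this paper, we first solve the problem for a memoryless forward channel and a general distribution of the number of transmissions that a frame needs (Theorem~\ref{thm:main}). The key fact is that the optimal test channel is a stopping rule, so a protocol can run it causally. The resulting curve is explicit for all three schemes (Theorem~\ref{thm:explicit}). It depends on neither the round-trip time nor the burstiness of the reverse link. We then turn to the Gilbert-Elliott (GE) forward channel used in the evaluation of \cite{MMY}. For uncoded ARQ we find the exact feedback threshold for full throughput. We also find the loss just below it, with a sharp constant when feedback packets exceed $\log(1/\epsilon)$ bits (Theorem~\ref{thm:GE}). This constant does depend on the round-trip time. For coded ARQ we locate the threshold to within $O(1)$ bits per frame (Theorem~\ref{thm:coded}).

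\section{System Model}
\label{model}

Logarithms are to base 2, $h$ is the binary entropy function, and ``w.h.p.'' means with probability tending to one.

The transmitter holds $n$ frames of $N$ packets each. In each slot it idles or sends one packet of one frame, with the frame index in the header. A frame is decoded from its own transmissions only.

At the end of each slot the receiver sends a feedback packet of $b\ge1$ bits. Unless it is erased, a packet sent at the end of slot $t$ can affect slots $t+k$ onward, where $k\ge1$ is the round-trip time (RTT). The reverse erasures $Y$ are independent of the forward channel. They form a stationary hidden Markov process with a finite, irreducible and aperiodic state chain, for example a GE process. Their rate is $\epsilon_r<1$, so the reverse link has capacity
\[
C=b(1-\epsilon_r).
\]
A link that offers feedback only occasionally is modeled by a large $\epsilon_r$.

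The two ends share a random seed $\omega$. The feedback is any function of $\omega$ and of what the receiver has observed about receptions so far. The schedule is any function of $\omega$ and of the feedback received so far. This covers every timer rule and every ACK format. A throughput $\eta$ is \emph{achievable} if there are protocols that w.h.p.\ deliver all $n$ frames in $L$ slots, with $n\to\infty$ and $nN/L\to\eta$. Let $\eta^*$ be the supremum of the achievable throughputs.

\paragraph{Memoryless forward channel}
Frame $i$ is decoded at its $G_i$-th transmission. The $G_i$ are independent copies of a variable $G$ with finite mean, and hence finite entropy $H(G)$. Its mass function $p$ is positive exactly on $\{g_0,g_0+1,\dots\}$, where $g_0\ge1$, and its distribution function is $F$. The three schemes of \cite{MMY} give the following laws, with $0<\epsilon<1$.
\begin{itemize}
\item {\bf Uncoded ARQ.} Here $N=1$ and $p(g)=(1-\epsilon)\epsilon^{g-1}$.
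\item {\bf HARQ with soft combining.} Here $N=1$. Given that the earlier attempts failed, attempt $g$ fails with probability $1-e^{-\vartheta/g}$, where $\vartheta>0$.
\item {\bf Coded ARQ.} Any $N$ received packets decode the frame. We take the MDS code long enough that no coded packet is repeated, so $p(g)=\binom{g-1}{N-1}(1-\epsilon)^N\epsilon^{g-N}$.
\end{itemize}

\paragraph{GE forward channel}
Slot $t$ is erased if $X_t=1$, where $X$ is a stationary Markov chain on $\{0,1\}$ with transition matrix
\[
\mathbf P=\begin{bmatrix}1-q&q\\ r&1-r\end{bmatrix},\qquad q,r>0,\quad q+r\le1 .
\]
This is the case $\epsilon_G=0$, $\epsilon_B=1$ of \cite{MMY}, with nonnegative correlation $\rho=1-q-r$. The erasure rate is $\epsilon=q/(q+r)$, and the entropy rate is $\bar H=(1-\epsilon)h(q)+\epsilon h(r)$. Clearly $\eta^*\le1-\epsilon$.

\section{Analysis of Throughput of SR ARQ}
\label{analysis}

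In this section the forward channel is memoryless. Fix $z>1$, and form the greatest convex minorant of the origin and the points $(F(t),z^t)$, $t\ge g_0$. Explicitly, put $t_0=0$ and $\zeta_0=0$. For $j\ge1$, let
\[
\alpha_j=\min_{t>t_{j-1},\ t\ge g_0}\ \frac{z^t-\zeta_{j-1}}{F(t)-F(t_{j-1})},
\]
let $t_j$ be the largest minimizer, and put $\zeta_j=z^{t_j}$. The slopes $\alpha_j$ exceed $1$ and increase strictly to infinity. Define $\alpha(g)=\alpha_j$ for $t_{j-1}<g\le t_j$. By construction,
\begin{equation}
\label{dual}
\E[\alpha(G)\ind{G\le t}]\le z^t\qquad(t\ge0),
\end{equation}
with equality at $t_1,t_2,\dots$. Put
\[
J(z)=\E\log\alpha(G).
\]
Since \eqref{dual} gives $\alpha(g)p(g)\le z^g$, we have
\begin{equation}
\label{Jbound}
0<J(z)\le H(G)+\E G\,\log z .
\end{equation}

The slopes define a flow graph for a single frame. The frame is inspected after its $t_j$-th transmission, and there are three possibilities.
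\begin{itemize}
\item {\bf Transition to state $\mathsf B$.} If the frame is not decoded, it is sent $t_{j+1}-t_j$ more times.
\item {\bf Transition to state $\mathsf C$.} If it is decoded, then with probability $\alpha_j/\alpha_{j+1}$ its ACK is withheld, and it is again sent $t_{j+1}-t_j$ more times.
\item {\bf Transition to state $\mathsf O$.} Otherwise it is acknowledged and leaves.
\end{itemize}
In \cite{AN,MMY}, a decoded frame is resent only by accident, when a timer expires. Here this is done on purpose.

Let $\tau$ be the total number of transmissions in this graph. Write $\bar\tau_z=\E\tau$ and $R_z=I(G;\tau)$. Put $a_j=\Prob(\tau\ge t_j)$ and $u_j=\Prob(G>t_j)$, so that $u_j<a_{j+1}<a_j$.

\begin{lemma}
\label{lem:graph}
The quantities $\bar\tau_z$ and $R_z$ are finite, and
\begin{equation}
\label{tight}
R_z+\bar\tau_z\log z=J(z).
\end{equation}
Moreover, $\bar\tau_z=\sum_j a_j(t_j-t_{j-1})$ and $R_z=\sum_jR^{(j)}$, where
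\[
R^{(j)}=a_jh(u_j/a_j)-a_{j+1}h(u_j/a_{j+1}).
\]
\end{lemma}

\begin{proof}
The withholding probabilities telescope, so
\[
\Prob(\tau=t_j\mid G=g)=\alpha(g)\big(\alpha_j^{-1}-\alpha_{j+1}^{-1}\big)\ind{g\le t_j}.
\]
Equality in \eqref{dual} gives $\Prob(\tau=t_j)=z^{t_j}(\alpha_j^{-1}-\alpha_{j+1}^{-1})$. Hence the information density of $(G,\tau)$ is $\log\alpha(G)-\tau\log z$. In particular $\E[z^\tau/\alpha(G)]\le1$, which with \eqref{Jbound} shows that $\bar\tau_z<\infty$. Taking the mean of the density gives \eqref{tight}.

The series for $\bar\tau_z$ is immediate. For $R_z$, let $E_j=\ind{\tau=t_j}$. The chain rule gives $R_z=\sum_ja_jI(G;E_j\mid\tau\ge t_j)$. Given $\tau\ge t_j$, the bit $E_j$ depends on $G$ only through $\ind{G>t_j}$. That indicator has mean $u_j/a_j$, vanishes if $E_j=1$, and has mean $u_j/a_{j+1}$ if $E_j=0$. So the $j$-th term is $R^{(j)}$.
\end{proof}

The next lemma turns the graph into a protocol. It uses the random covering bound of \cite{ES} and the alternating-bit protocol \cite{BSW}.

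\begin{lemma}
\label{lem:protocol}
Suppose that a finite convex combination $(\bar\tau,R)$ of the pairs $(\bar\tau_z,R_z)$ satisfies $\bar\tau<x$ and $R<Cx$. Then $\eta^*\ge N/x$.
\end{lemma}

\begin{proof}
We describe a single value of $z$. For a combination, split each batch below in the given proportions and run the parts side by side. Fix $s$ so large that $R+a_s<Cx$.

\emph{Rounds.} A batch of $\ell$ frames goes through $s$ rounds. In round $j$, each frame of an active set $\mathcal A_j$ of size $\lceil a_j\ell\rceil$ is sent $t_j-t_{j-1}$ times. The set $\mathcal A_1$ is the whole batch, and $\mathcal A_j$ will always contain every undecoded frame. W.h.p.\ at most $(u_j+o(1))\ell$ frames are undecoded after round $j$. For $j<s$, the receiver then names a set $\mathcal A_{j+1}\subset\mathcal A_j$ that contains them, chosen from a fixed family.

To bound the size of this family, take integers $v\ge v'\ge u$ and draw $\lceil v\binom vu/\binom{v'}u\rceil$ independent uniform $v'$-subsets of a $v$-set. A given $u$-subset lies in none of them with probability at most $e^{-v}$. There are at most $2^v$ such subsets, so some draw covers them all. By Stirling's formula, naming $\mathcal A_{j+1}$ takes $R^{(j)}\ell+o(\ell)$ bits. After round $s$, the receiver lists the undecoded frames exactly, using $\lceil a_s\ell\rceil$ bits.

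\emph{Pipeline.} Take $Q$ batches, so $n=Q\ell$, and divide time into periods of $\lceil x\ell\rceil+k$ slots. Batch $i$ performs round $j$ in period $i+2j-2$, and its report travels in the next period. A period thus carries at most one round and one report of each index $j$. By Lemma~\ref{lem:graph}, its forward load is at most $\bar\tau\ell+O(1)$ packets, and its reports total at most $(R+a_s+o(1))\ell$ bits.

The receiver encodes these reports with a random code in the first $\lceil x\ell\rceil$ feedback packets of the period. W.h.p.\ $(Cx-o(1))\ell$ bits arrive, so w.h.p.\ no wrong message agrees with them. All batches finish within $Q+2s$ periods.

\emph{Clean-up.} Both ends now know the list of undecoded frames. The receiver keeps sending the parity of the number of listed frames that it has decoded. The transmitter keeps sending one listed frame, and moves to the next when it sees the parity change. While frame $i$ is being served, at most $G_i-t_s+k$ unerased feedback packets are sent. So w.h.p.\ this phase lasts at most $(\kappa_s+o(1))n$ slots, where
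\[
\kappa_s=\E[(G-t_s+k)\ind{G>t_s}]/(1-\epsilon_r).
\]
As $\ell\to\infty$, the number of slots per frame tends to at most $x(1+2s/Q)+\kappa_s$. Let $Q\to\infty$, and then $s\to\infty$.
\end{proof}

\begin{theorem}
\label{thm:main}
For a memoryless forward channel, every RTT $k$, and every reverse link of capacity $C$,
\begin{equation}
\label{capacity}
\eta^*=N\inf_{z>1}\frac{C+\log z}{J(z)} .
\end{equation}
At any larger throughput, the probability that all frames are delivered tends to zero.
\end{theorem}

\begin{proof}
\emph{Converse.} Condition on $\omega$ and $Y$, and let $K$ be the number of unerased feedback packets. The received feedback $V$ takes at most $2^{bK}$ values. Each value $v$ fixes the number $\tau_i(v)$ of transmissions of each frame, and $\sum_i\tau_i(v)\le L$. On the event $\mathcal D$ that all frames are delivered, $G_i\le\tau_i(V)$ for all $i$. Therefore
\[
\mathbf 1_{\mathcal D}\prod_i\alpha(G_i)\le\sum_v\prod_i\alpha(G_i)\ind{G_i\le\tau_i(v)} .
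\]
By independence and \eqref{dual}, the right side has conditional mean at most $2^{bK}z^L$. Markov's inequality gives
\begin{multline*}
\Prob(\mathcal D)\le2^{-\sqrt n}\\
+\Prob\Big(\sum\nolimits_i\log\alpha(G_i)\le bK+L\log z+\sqrt n\Big).
\end{multline*}
Since $bK/L\to C$ in probability, the last term tends to zero whenever $\lim n/L>(C+\log z)/J(z)$.

\emph{Achievability.} Let $x^*=\sup_zJ(z)/(C+\log z)$, which is finite by \eqref{Jbound}. Let $\mathcal K$ be the closed convex hull of the sets $(\bar\tau_z,R_z)+\mathbb R_+^2$. Suppose that $(x^*,Cx^*)\notin\mathcal K$. Then a linear form with nonnegative coefficients is strictly smaller at this point than its infimum over $\mathcal K$. Since $\mathcal K\subset\mathbb R_+^2$, this persists when both coefficients are increased slightly. So we may take them to be $(\log z,1)$ for some $z>1$. Then \eqref{tight} gives $x^*(C+\log z)<J(z)$, a contradiction. Hence $(x^*,Cx^*)\in\mathcal K$, and Lemma~\ref{lem:protocol} applies to every $x>x^*$.
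\end{proof}

\section{Uncoded ARQ and HARQ with Soft Combining}
\label{explicit}

The minorant is explicit when $p$ is log-concave, that is, when $p(g+1)/p(g)$ is nonincreasing for $g\ge g_0$. This ratio equals $\epsilon$ for uncoded ARQ, $(1-e^{-\vartheta/g})e^{\vartheta/(g(g+1))}$ for HARQ, and $\epsilon g/(g-N+1)$ for coded ARQ. All three laws therefore qualify. Write
\[
\varphi(y)=(1+y)\log(1+y)-y\log y .
\]

\begin{theorem}
\label{thm:explicit}
Let the forward channel be memoryless, with $p$ log-concave. Then $\eta^*$ equals its largest possible value $N/\E G$ if and only if $C\ge H(G)/\E G$.

The rest of the curve is as follows. For $y>0$, let $m\ge g_0$ be the least integer with $y<F(m)/p(m+1)$, and put
\begin{align}
\bar\tau&=\E\max(G,m)+y\,\Prob(G>m),\label{tauy}\\
R&=H(\max(G,m))-\varphi(y)\,\Prob(G>m).\label{Ry}
\end{align}
If $C=R/\bar\tau$, then $\eta^*=N/\bar\tau$. Every $C$ in $(0,H(G)/\E G)$ arises in this way.
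\end{theorem}

\begin{proof}
Put $z=1+1/y$. The ratio
\[
F(t)/p(t+1)=\sum\nolimits_{i\ge1}p(t+1-i)/p(t+1)
\]
is nondecreasing in $t$ by log-concavity, and it tends to infinity. The sequence $z^t/F(t)$ increases strictly from $t$ to $t+1$ exactly when $y<F(t)/p(t+1)$. Hence $t_1=m$ and $\alpha_1=z^m/F(m)$.

For $g>m$, log-concavity gives
\[
\frac{p(g+1)}{p(g)}\le\frac{p(m+1)}{p(m)}\le\frac{F(m+1)}{F(m)}<z .
\]
The middle step follows by summing $p(i+1)\ge p(i)p(m+1)/p(m)$ over $g_0\le i\le m$. So the slopes $(z^g-z^{g-1})/p(g)$ increase strictly for $g>m$. It follows that $t_j=m+j-1$, and that these slopes are the values $\alpha(g)$. As $1-1/z=1/(1+y)$, we obtain
\begin{multline*}
J(z)=H(\max(G,m))+\E\max(G,m)\log z\\
-\Prob(G>m)\log(1+y).
\end{multline*}
For $t\ge m$, the flow graph gives
\[
\Prob(\tau>t\ge G)=z^t/\alpha(t+1)=y\,p(t+1).
\]
Summing over $t$ shows that $\bar\tau_z$ is \eqref{tauy}. Then \eqref{tight} shows that $R_z$ is \eqref{Ry}. If $C=R/\bar\tau$, this $z$ in \eqref{capacity} gives $\eta^*\le N/\bar\tau$, and Lemma~\ref{lem:protocol} gives equality.

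At $y=F(m)/p(m+1)$, formulas \eqref{tauy} and \eqref{Ry} take the same values with $m$ as with $m+1$. For \eqref{Ry}, this is because merging the two lowest atoms of $\max(G,m)$ lowers its entropy by $p(m+1)\varphi(y)$. Thus $R/\bar\tau$ is continuous in $y$. It tends to $H(G)/\E G$ as $y\to0$. It tends to $0$ as $y\to\infty$, since $R\le H(G)$ and $\bar\tau\ge m$. Every intermediate $C$ therefore occurs, and it occurs with $\bar\tau>\E G$.

If $C\ge H(G)/\E G$, then \eqref{Jbound} and \eqref{capacity} give $\eta^*\ge N/\E G$. The reverse inequality holds because delivery needs $L\ge\sum_iG_i$.
\end{proof}

The optimal protocol therefore sends each frame $m$ times before any report, and once per round after that. Substituting the geometric law gives the following.

\begin{corollary}
\label{cor:uncoded}
Uncoded ARQ on a memoryless erasure channel has $\eta^*=1-\epsilon$ if and only if $C\ge h(\epsilon)$. Otherwise $\eta^*=1/\bar\tau$, where $\bar\tau>1/(1-\epsilon)$ is the unique solution of
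\begin{equation}
\label{uncoded}
C\bar\tau=h(\epsilon^m)+\epsilon^m\Big[\frac{h(\epsilon)}{1-\epsilon}-\varphi\Big(\frac{\bar\tau-m}{\epsilon^m}-\frac1{1-\epsilon}\Big)\Big]
\end{equation}
with $m=1+\lfloor\bar\tau-1/(1-\epsilon)\rfloor$.
\end{corollary}

\section{Uncoded ARQ under Burst Errors}
\label{burst}

From now on the forward channel is the GE channel of Sect.~\ref{model}. We first show that bursts cannot hurt.

\begin{proposition}
\label{prop:inter}
For uncoded and coded ARQ, $\eta^*$ on the GE channel is at least its value on the memoryless channel with the same $\epsilon$.
\end{proposition}

\begin{proof}
Use the protocol of Lemma~\ref{lem:protocol}, and assign the transmissions of each period to its slots uniformly at random. Condition on $X$. W.h.p.\ each period has a fraction $\epsilon+o(1)$ of erased slots. Any bounded set of its transmissions then sees asymptotically independent Bernoulli$(\epsilon)$ erasures.

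Now apply Chebyshev's inequality and induction on $j$. For each $c<N$, the fraction of a batch with exactly $c$ receptions after round $j$ has the same limit as on the memoryless channel. The rounds use nothing else about the forward channel.

In the clean-up, every slot is received with conditional probability at least $r$. So a list of $v$ frames is cleared w.h.p.\ in
\begin{equation}
\label{cleanup}
(N/r+k)v/(1-\epsilon_r)+o(n)
\end{equation}
slots. Since $v=(u_s+o(1))n$, this is negligible as $s\to\infty$.
\end{proof}

Bursts can in fact help, in two ways. They make the erasure pattern cheaper to describe. They also let the transmitter put a doubtful retransmission in a slot that is likely to be erased anyway. The second effect is measured by
\[
\lambda_k=\Prob(X_{t+k}=0\mid X_t=1)=(1-\epsilon)(1-\rho^k).
\]

\begin{theorem}
\label{thm:GE}
Consider uncoded ARQ on the GE channel.

(a) For every $k$ and every reverse link, $\eta^*=1-\epsilon$ if and only if $C\ge\bar H$.

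(b) Fix $q,r,k$ and $b>\log(1/\epsilon)$. As $\gamma=\bar H-C$ decreases to $0$, uniformly over reverse links with $b$-bit packets,
\begin{equation}
\label{law}
1-\epsilon-\eta^*=(\lambda_k+o(1))\,\frac{\gamma}{\log(1/\gamma)} .
\end{equation}
\end{theorem}

\subsection{Converse}

Call a slot \emph{wasted} if it is idle or carries a frame that was already decoded. Let $\mathcal F_t$ be generated by $\omega$, $Y$ and $X_1,\dots,X_{t-k}$. It determines the schedule up to slot $t$.

Given $\mathcal F_t$, there are two cases. In the first, slot $t$ is certainly wasted, and $\Prob(X_t=0\mid\mathcal F_t)\ge\lambda_k$. In the second, it is wasted exactly when one of a known set of slots $t'\in(t-k,t)$ is received. Condition on the first such reception. The Markov property then gives $X_t=0$ with probability $1-\epsilon+\epsilon\rho^{t-t'}\ge\lambda_k$. Hence
\[
\Prob(t\text{ is wasted},\,X_t=0)\ge\lambda_k\Prob(t\text{ is wasted}).
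\]
Let $wL$ be the expected number of wasted slots. Every unerased slot either decodes a new frame or is wasted. So a protocol that achieves $\eta$ satisfies
\begin{equation}
\label{waste}
1-\epsilon-\eta\ge\lambda_kw-o(1).
\end{equation}

Suppose that all frames are delivered. Then the schedule, the set of wasted slots, and the values of $X$ in those slots determine $X^L=(X_1,\dots,X_L)$. Indeed, among the non-wasted slots of a frame, the last is received and the others are erased. Let $V$ be the received feedback. Since delivery fails with probability $o(1)$,
\begin{align*}
L\bar H&\le H(X^L\mid Y,\omega)\\
&\le H(V\mid Y,\omega)+H(X^L\mid V,Y,\omega)\\
&\le CL+Lh(w)+wL+o(L).
\end{align*}
Thus $\gamma\le h(w)+w+o(1)$. If $\gamma>0$, then $w$ stays bounded away from zero, and \eqref{waste} gives the necessity in (a). Since $h(w)+w\sim w\log(1/w)$ as $w\to0$, we also obtain ``$\ge$'' in \eqref{law}. This half holds for every $b$.

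\subsection{Achievability}

To meet the converse, the transmitter must learn of some erasures within one RTT. It cannot afford to give up feedback capacity for this. We therefore make the prompt feedback symbols almost uniform, so that they later serve as side information for the full report. This reuse follows the random binning arguments of \cite{SW,CES}.

Assume that $C\ge\bar H/2$. Fix a large integer $\nu$ and a small $w>0$. Divide time into blocks of $\Lambda=M\ell$ slots, each made of $\ell$ cells of length $M=\nu+k+1$. We let $\ell\to\infty$ and omit integer roundings. In a cell, slots $1,\dots,\nu$ form the \emph{window}, and slot $\nu+k$ is the \emph{spare} slot.

\paragraph{Probes}
The feedback packet sent at the end of a window is a \emph{probe} $U\in\{0,\dots,2^b-1\}$. It is a function of the window's erasures $X_1,\dots,X_\nu$, defined as follows. For each value of $X_1$, list the continuations, starting with those for which $X_\nu=1$ and the window is not entirely erased. Lay them out as consecutive subintervals of $[0,1)$, with lengths equal to their conditional probabilities. Let $U$ be the integer part of $2^b$ times the left endpoint.

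Each length is at most $\pi^{\nu-1}$, where $\pi<1$ is the largest entry of $\mathbf P$. Hence, for every $u$,
\begin{equation}
\label{probe}
\begin{aligned}
\Prob(U=u\mid X_1)&\le2^{-b}+\pi^{\nu-1},\\
\Prob(U=0\mid X_1)&\ge2^{-b}.
\end{aligned}
\end{equation}
Also $\Prob(X_\nu=1\mid X_1)\to\epsilon>2^{-b}$ as $\nu\to\infty$. So for large $\nu$, the event $U=0$ implies that $X_\nu=1$ and that some slot of the window was received.

A spare slot is \emph{marked} if the probe of its cell is $0$ and is not erased. The transmitter knows this in time to use the slot. Put $\theta=2^{-b}\bar H/(8b)$. By \eqref{probe} and $1-\epsilon_r\ge\bar H/(2b)$, w.h.p.\ the first half of a block has more than $\theta\ell$ marked slots. Call the last slot of each of the first $\theta\ell$ cells \emph{eligible}.

\paragraph{Schedule}
The receiver will report on each block by a word $\hat x\in\{0,1\}^\Lambda$. The frames in the positions where $\hat x$ is $1$ are resent two blocks later. Among them, those that had been sent in eligible slots are the \emph{suspects}. The suspects go, in order, into the first marked slots. All remaining slots are filled from an ordinary queue, which holds the other requested frames followed by new frames in index order. Every requested frame fits, and no frame appears twice in a block.

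The receiver can reconstruct this schedule. Its only uncertainty is which of the spare slots with $U=0$ carried suspects. Between two consecutive received window packets there is at most one such slot, because the window before each of them contains a reception. The positions of the two packets in the ordinary queue reveal whether that slot drew from the queue. The start of the block serves as the first reference point. W.h.p.\ a window packet is also received after the last suspect has been placed.

\paragraph{Report}
Let $Z_t=1$ if the frame sent in slot $t$ is still undecoded after that slot, and $Z_t=0$ otherwise. The receiver forms $\hat x$ from $Z$ by changing $w\Lambda$ zeros in eligible slots to ones. That is, it withholds $w\Lambda$ ACKs.

W.h.p.\ there are at least $\theta'\ell$ such zeros, where $\theta'=\theta(1-\epsilon)/2$. Assume that $wM<\theta'$. The receiver then has at least $2^{\sigma\Lambda}$ choices, where
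\[
\sigma=w\log\frac{\theta'}{wM}.
\]
Fix a small $\delta>0$, and take a shared random hash from words to $(\sigma-\delta)\Lambda$ bits. W.h.p.\ one of the choices hashes to zero, and the receiver selects it. During the next block, it sends a second, independent random function of $\hat x$. For this it uses all feedback packets except the probes and the last $k$. Both random functions are drawn afresh for each block.

Withheld frames are suspects, so they are resent only in marked slots. These are the only slots where $Z$ can differ from $X$. Thus $\hat x$ differs from $X$ in at most $2w\Lambda$ positions, none of which is in a window.

\paragraph{Decoding the report}
Changing one symbol of a word changes its log-probability under the chain by at most $c/2$, where $c$ depends only on $q$ and $r$. Let $\mathcal L$ be the set of words that have probability at least $2^{-\Lambda(\bar H+cw+\delta)}$ and agree with the $K$ probes received in the block. By the asymptotic equipartition property, $\hat x\in\mathcal L$ w.h.p.

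By \eqref{probe} and the Markov property, the words that agree with these probes have total probability at most $(2^{-b}+\pi^{\nu-1})^K$. As $K\le\Lambda/2$,
\[
\log|\mathcal L|\le\Lambda\big(\bar H+cw+\delta+2^b\pi^{\nu-1}\big)-bK .
\]
The set $\mathcal L$ is independent of both random functions. Let $K'$ be the number of packets of the second function that arrive. W.h.p.\ $b(K+K')=(C-o(1))\Lambda$.

The transmitter looks for a word of $\mathcal L$ that hashes to zero and agrees with these $K'$ packets. Given $X$ and $Y$, the expected number of wrong words that pass is at most $|\mathcal L|2^{-(\sigma-\delta)\Lambda-bK'}$. For small $\delta$, it therefore recovers $\hat x$ w.h.p., provided that
\begin{equation}
\label{condition}
w\log\frac{\theta'}{wM}>\gamma+cw+2^b\pi^{\nu-1}.
\end{equation}

\paragraph{Throughput}
Whether a spare slot $t$ carries a withheld frame is determined by $\mathcal F_t$. If it does, then $X_{t-k}=1$, so the slot is received with conditional probability exactly $\lambda_k$. By the martingale law of large numbers, w.h.p.\ a block delivers at most $(\lambda_kw+o(1))\Lambda$ duplicates. Every other reception decodes a new frame.

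Run $Q$ blocks with $n=(1-\epsilon-\lambda_kw-\delta)Q\Lambda$, using dummy frames beyond index $n$. W.h.p.\ at least $n$ frames are decoded, so the first $n$ have all been started. Any that remain undecoded were sent in the last two blocks. The receiver sends $Z$ for these two blocks, and the clean-up of Lemma~\ref{lem:protocol} finishes the transfer. By \eqref{cleanup}, these steps take $O(\Lambda)$ slots, with a constant independent of $Q$. Letting $Q\to\infty$ and $\delta\to0$ gives $\eta^*\ge1-\epsilon-\lambda_kw$.

For (b), fix $\xi>0$ and take
\[
\nu=\lceil\log^2(1/\gamma)\rceil,\qquad w=(1+\xi)\gamma/\log(1/\gamma).
\]
The two sides of \eqref{condition} are $(1+\xi-o(1))\gamma$ and $(1+o(1))\gamma$. So \eqref{condition} holds for all $\gamma$ below a bound that depends only on $q,r,k,b,\xi$. This proves ``$\le$'' in \eqref{law}.

For the sufficiency in (a), let $C\ge\bar H$ and let $b$ be arbitrary. Omit the probes, mark every spare slot, and take $\nu=2$ and $\theta=1/4$. The last term of \eqref{condition} disappears, and the condition holds for all small $w>0$ because $\gamma\le0$. A block delivers at most $w\Lambda$ duplicates, so $\eta^*\ge1-\epsilon-w$. Let $w\to0$. \qed

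For $\gamma>0$, the scheme without probes loses at most $(1+o(1))\gamma/\log(1/\gamma)$. The order of the loss in \eqref{law} is therefore correct for every $b$.

\section{Coded ARQ Scheme}
\label{coded}

On a memoryless channel, Theorem~\ref{thm:explicit} gives the whole curve for coded ARQ. Its threshold is $(1-\epsilon)H(G)/N$, with $G$ negative binomial. On the GE channel the transmitter can interleave frames adaptively, and might use this to make their completion times more predictable. We show that it gains at most $O(1)$ bits per frame.

\begin{theorem}
\label{thm:coded}
For coded ARQ on the GE channel there is a constant $c_0$, depending only on $q$ and $r$, such that for every $N$, every $k$ and every reverse link,
\begin{align*}
C\ge(1-\epsilon)\frac{\log N+c_0}{2N}&\ \Longrightarrow\ \eta^*=1-\epsilon,\\
C<(1-\epsilon)\frac{\log N-c_0}{2N}&\ \Longrightarrow\ \eta^*<1-\epsilon .
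\end{align*}
\end{theorem}

\begin{proof}
An integer-valued variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, where $\pi$ now has its usual meaning \cite{CT}. The negative binomial law has $v=N\epsilon/(1-\epsilon)^2$. So the first claim follows from Theorem~\ref{thm:explicit} and Proposition~\ref{prop:inter}.

For the second claim, let $S_i$ be the number of received packets of frame $i$, and put
\[
\Psi=\prod\nolimits_i2^{N-S_i}\ind{S_i\ge N}.
\]
Constants below depend only on $q$ and $r$. We first show that every \emph{fixed} schedule satisfies
\begin{equation}
\label{anti}
\E\Psi\le(c_1/\sqrt N)^n .
\end{equation}
We may assume that each frame has at least $N$ slots, since otherwise $\Psi=0$.

Generate the chain by independent coins. With probability $1-\rho$, a slot draws a fresh Bernoulli$(\epsilon)$ value, and otherwise it copies the previous slot. Call slot $t$ \emph{isolated} if both $t$ and $t+1$ draw fresh values. This has probability $\beta=(1-\rho)^2$. Given the coins and the values of all other slots, the isolated values are i.i.d.

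Let frame $i$ have $I_i$ isolated slots. Conditionally, the $S_i$ are independent shifted binomials, with atoms of mass at most $c_2/\sqrt{1+I_i}$. Hence
\[
\E\Psi\le(2c_2)^n\,\E\prod\nolimits_i\Big(\frac2{\sqrt{\beta N}}+\ind{I_i<\beta N/4}\Big).
\]
Any $j$ frames together have at least $Nj/2$ slots of the same parity, and such slots are isolated independently. By the Chernoff bound, all $j$ frames have $I_i<\beta N/4$ with probability at most $e^{-\beta Nj/16}$. Expanding the product bounds the last expectation by $(2/\sqrt{\beta N}+e^{-\beta N/16})^n$. This proves \eqref{anti}.

Now suppose that $\eta^*=1-\epsilon$, and fix $\delta>0$. There are protocols with $(1-\epsilon)L\le n(N+\delta)$ that succeed w.h.p. For them, w.h.p.\ all $S_i\ge N$ and $\sum_i(S_i-N)\le2\delta n$, so $\Psi\ge2^{-2\delta n}$.

Given $\omega$ and a typical $Y$, the feedback selects one of at most $2^{CL+o(n)}$ fixed schedules. Summing \eqref{anti} over them gives
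\[
(1-o(1))\,2^{-2\delta n}\le2^{CL+o(n)}(c_1/\sqrt N)^n .
\]
Take logarithms, let $n\to\infty$, and then let $\delta\to0$. This yields $CN/(1-\epsilon)\ge\frac12\log N-\log c_1$.
\end{proof}

\section{Performance Evaluation}
\label{evaluation}

We evaluate the formulas on a symmetric link with one feedback bit per slot. Thus $b=1$, $\epsilon_r=\epsilon$ and $C=1-\epsilon$.

On a memoryless channel, uncoded ARQ reaches capacity exactly when $h(\epsilon)\le1-\epsilon$, that is, up to $\epsilon\approx0.227$. Table~\ref{table} compares the optimum from Corollary~\ref{cor:uncoded} with the throughput $(1-\epsilon)^2$ of one ACK per received packet.

\begin{table}[h]
\centering
\caption{Uncoded ARQ with one feedback bit per slot}
\label{table}
\begin{tabular}{l|ccccc}
$\epsilon=\epsilon_r$ &0.2&0.3&0.4&0.5&0.7\\ \hline
Capacity &0.800&0.700&0.600&0.500&0.300\\
Optimum $\eta^*$ &0.800&0.674&0.543&0.426&0.232\\
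One ACK per packet &0.640&0.490&0.360&0.250&0.090
\end{tabular}
\end{table}

Now let $\epsilon\to1$ with $\bar\tau=x/(1-\epsilon)$ and $x>1$. The right side of \eqref{uncoded} tends to $-\log(1-e^{-(x-1)})$, which has the form of Gallager's bound on protocol information \cite{Gallager}. The left side equals $x$, so the solution tends to the root $x\approx1.454$ of $2^{-x}+e^{1-x}=1$. One bit per slot thus retains about $68.8\%$ of capacity in this limit, while the share retained by plain ACKs tends to zero.

At $\epsilon=0.3$ the link offers $C=0.7$. Uncoded ARQ on the memoryless channel needs $0.881$ bits per slot for full throughput. Coding over only $N=2$ packets lowers this to $0.64$, which the link can carry. On the GE channel with $r=0.3$, as in \cite{MMY}, we have $\bar H\approx0.652$, so even uncoded ARQ reaches capacity. For this channel and $b\ge2$, the constant in \eqref{law} is $0.3$ at $k=1$ and about $0.657$ at the RTT $k=5$ of \cite{MMY}.

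We have determined the throughput of three SR ARQ schemes as a function of the feedback capacity on memoryless forward channels. On the GE channel, we have found the exact threshold for uncoded ARQ and the first-order loss below it. The rest of the GE curve remains open, as does the constant in \eqref{law} for $b\le\log(1/\epsilon)$. Our protocols use long batches and unstructured codes for the feedback, so we make no claim about their delay or complexity. The tradeoff among throughput, feedback and delay is a natural next question.

\begin{thebibliography}{99}
\bibitem{AN} K. Ausavapattanakun and A. Nosratinia, ``Analysis of selective-repeat ARQ via matrix signal-flow graphs,'' \emph{IEEE Trans. Commun.}, vol.~55, no.~1, 2007.
\bibitem{MMY} D. Malak, M. M\'edard, and E. M. Yeh, ``Analysis of coded selective-repeat ARQ via matrix signal-flow graphs,'' arXiv:1801.10500, 2018.
\bibitem{Tiny} D. Malak, M. M\'edard, and E. M. Yeh, ``Tiny codes for guaranteeable delay,'' arXiv:1806.05776, 2018.
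\bibitem{CF} D. Malak, M. M\'edard, and E. M. Yeh, ``ARQ with cumulative feedback to compensate for burst errors,'' arXiv:1808.03153, 2018.
\bibitem{GT} M. Ghaderi and D. Towsley, ``On the scalability of reliable data transfer in high speed networks,'' arXiv:1307.7164, 2013.
\bibitem{KV} S. R. Khosravirad and H. Viswanathan, ``Analysis of feedback error in automatic repeat request,'' arXiv:1710.00649, 2017.
\bibitem{Chande} V. Chande, ``Progressive source-channel coding for multimedia transmission over noisy and lossy channels with and without feedback,'' Ph.D. dissertation, Univ. of Maryland, 2004.
\bibitem{Sahai} A. Sahai, ``Balancing forward and feedback error correction for erasure channels with unreliable feedback,'' arXiv:0712.0871, 2007.
\bibitem{Ostman} J. \"Ostman, ``Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes,'' arXiv:2612.04737, 2026.
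\bibitem{Pud} S. Puducheri Sundaravaradhan, ``Complexity-feedback tradeoffs and capacity results for packet erasure networks,'' Ph.D. dissertation, Univ. of Notre Dame, 2010.
\bibitem{Gallager} R. G. Gallager, ``Basic limits on protocol information in data communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~4, 1976.
\bibitem{Verdu} S. Verd\'u, ``The exponential distribution in information theory,'' \emph{Probl. Inf. Transm.}, vol.~32, no.~1, 1996.
\bibitem{XHY} D. Xu, Y. Huang, and X. You, ``A constructive theory of closed-form rate-distortion functions,'' arXiv:2611.16253, 2026.
\bibitem{Berger} T. Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{KostinaVerdu} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.
\bibitem{BBBB} R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
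\bibitem{ES} P. Erd\H{o}s and J. Spencer, \emph{Probabilistic Methods in Combinatorics}. Academic Press, 1974.
\bibitem{BSW} K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson, ``A note on reliable full-duplex transmission over half-duplex links,'' \emph{Commun. ACM}, vol.~12, no.~5, 1969.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.
\bibitem{CES} T. M. Cover, A. El Gamal, and M. Salehi, ``Multiple access channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~6, 1980.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.
\end{thebibliography}

\end{document}
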